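\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hgt}{\operatorname{height}}

\title{Batch scheduling with arbitrary capacity on a fixed number of machines:\\ interval and chordal compatibility graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization on a fixed number of identical batch machines. A batch is a clique of at most $b$ jobs in a compatibility graph and lasts as long as its longest job. A setup time separates consecutive batches, and the capacity $b$ is part of the input. We give a deterministic polynomial-time approximation scheme for interval compatibility graphs. Even on one machine, to our knowledge, such a scheme was known only for constant capacity, and the best ratio for arbitrary capacity was~$2$. The scheme cannot be made efficient unless $\mathrm{FPT}=\mathrm{W}[1]$, and it cannot be extended to split graphs unless $\mathrm{P}=\mathrm{NP}$. For chordal graphs, which include both classes, we obtain the ratio $1+1/e+\varepsilon$, and we solve the case of identical processing times exactly through a min--max formula.
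\end{abstract}

\noindent\textbf{Keywords:} batch scheduling, makespan, compatibility graph, interval graph, chordal graph, approximation scheme

\section{Introduction}

An oven treats many jobs at once, provided that they can share its settings. If each job tolerates a range of temperatures, the jobs of a batch must have a temperature in common, and the compatible pairs form an interval graph. A good batch must also be well filled and should contain jobs of similar length. These three requirements pull in different directions.

We use the model of Bouakaz and Boudhar \cite{BB}. There are $n$ jobs, which are the vertices of a graph $G=(V,E)$, and job $j$ has a processing time $p_j>0$. A \emph{batch} is a nonempty clique of at most $b$ jobs. Batches are processed without interruption on $m$ identical machines, with a setup time $s\ge0$ between consecutive batches of a machine. In the problem $Bm,max\,|\,G,b,s\,|\,C_{max}$, a batch lasts as long as its longest job, and the makespan is to be minimized. In the variant marked $sum$, the processing times in a batch add up. Unless stated otherwise, $m$ is fixed and all other data, including $b$, belong to the input.

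The algorithms of \cite{BB} are for capacity two, where the two-job batches form a matching. From capacity three on, the problem contains partition into triangles, so the graph has to be restricted. We ask how well one can schedule with \emph{arbitrary} capacity on interval graphs, on split graphs, and on their common generalization, the chordal graphs. We prove the following for every fixed $m$.

\begin{itemize}
\item On interval graphs, the $max$ problem has a polynomial-time approximation scheme (PTAS). This is the main result (Theorem~\ref{thm:main}).
\item Its running time cannot be reduced to $f(\varepsilon)$ times a fixed polynomial unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:eptas}). This reduction is possible when $b$ is fixed (Theorem~\ref{thm:main}).
\item On chordal graphs, the $max$ problem can be approximated within $1+1/e+\varepsilon<1.37$, for $\varepsilon$ small (Theorem~\ref{thm:main}). Unless $\mathrm P=\mathrm{NP}$, it has no PTAS even on split graphs with $b=4$ and two processing times (Theorem~\ref{thm:split}).
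\item On chordal graphs, the minimum number of batches obeys a min--max formula. Identical processing times can therefore be handled exactly (Theorem~\ref{thm:minmax}).
\end{itemize}

The approximation algorithms rest on two observations. First, one can select a few machine settings such that any job tolerating one of them can be processed almost at its proportional cost, a $1/b$ share of a batch of its own length. Between these settings only boundedly many batches matter, and a linear program chooses them. Rounding its solution independently loses a term $1/e$. Second, on a line this loss can be avoided. After a small fraction of the jobs is set aside, every interval is either confined to one piece of the line or is so long that it can exchange places with other long intervals. The rounding then only has to preserve the number of places.

Section~2 reviews earlier work. Section~3 contains the exact algorithm and the lower bounds. Section~4 sets up the linear program, Section~5 rounds it, and Section~6 concludes.

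\section{Literature review}

Boudhar and Finke \cite{BF} studied a single batch machine with a general compatibility graph and solved the case $b=2$ by weighted matching. Boudhar treated bipartite graphs \cite{Bbip} and split graphs \cite{Bsplit}. Bouakaz and Boudhar \cite{BB} considered capacity two with setup times and several machines. They give matching algorithms for special cases, and an integer program and heuristics for arbitrary processing times.

Finke, Jost, Queyranne and Seb\H{o} \cite{FJQS} studied interval graphs on one machine. For identical processing times they give a greedy algorithm and a min--max formula. For unbounded capacity the problem is solved by dynamic programming \cite{FJQS,GJQ}. Dahlhaus and Karpinski \cite{DK} studied partitions of chordal and strongly chordal graphs into cliques of a prescribed size. Theorem~\ref{thm:minmax} extends the interval formula to chordal graphs. We have not found it stated elsewhere, but its proof is a short extension of the greedy approach, and it serves here mainly as a tool.

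The closest work concerns interval graphs with both a finite capacity and arbitrary processing times. Nonner \cite{Nonner} proved that this case is NP-hard and gave a PTAS, by dynamic programming, for constant capacity. For arbitrary capacity, Correa and Megow \cite{CM} first solve the problem without the capacity and then cut the cliques into batches. In the $max$ model this adds $1$ to the ratio. It gives $2$ on interval graphs and, with the $e$-approximation of Epstein and Levin for max-coloring perfect graphs \cite{EL}, it gives $e+1$ on chordal graphs. These are the best earlier ratios that we know of. In terms of the complement of $G$, the problem is called bounded max-coloring. Bampis, Kononov, Lucarelli and Milis \cite{BKLM} studied it when that complement is bipartite or a tree.

We borrow several techniques. The shifting arguments follow Hochbaum and Maass \cite{HM}. The linear program and its independent rounding are of the kind used for separable assignment problems \cite{FGMS}. Counting the fractional entries of a basic solution is as in \cite{LST}, and the enumeration of the longest batches in Section~5.3 is as in \cite{BKLM}.

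\section{Complexity results}

Call $w_j=p_j+s$ the \emph{weight} of job $j$, and put $w(U)=\sum_{j\in U}w_j$. The \emph{cost} of a batch is its largest weight, and the \emph{load} of a machine is the total cost of its batches. In the $max$ model, the makespan is the largest load minus $s$.

A \emph{batching} of $U\subseteq V$ is a partition of $U$ into batches. Let $\OPT(U)$ be the least total cost of a batching of $U$, and let $\theta(U)$ be the least number of batches. We omit the argument when $U=V$. A batch of cost $h$ has total weight at most $bh$, so
\begin{equation}\label{eq:lb}
w(V)/b\le\OPT,\qquad n\le b\theta .
\end{equation}

A graph is chordal if and only if there are a tree $T$ and subtrees $T_j$, $j\in V$, such that two jobs are adjacent exactly when their subtrees meet \cite{Gavril}. Such a representation with at most $n$ nodes can be computed in polynomial time, and $T$ can be taken to be a path when $G$ is an interval graph \cite{Golumbic}. Pairwise intersecting subtrees have a common node.

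A \emph{frame} is a pair $(x,h)$, consisting of a node $x$ and a \emph{height} $h$. It \emph{accepts} job $j$ if $x\in T_j$ and $w_j\le h$. A multiset $F$ of frames \emph{holds} a set $S$ of jobs if these jobs can be assigned to accepting frames, at most $b$ to each. This can be tested by bipartite matching, and it gives a batching of $S$ whose cost is at most the total height $\hgt(F)$. Conversely, every batch is held by one frame whose height is the cost of the batch.

\subsection{Case of identical processing times}

\begin{theorem}\label{thm:minmax}
For every chordal graph $G$ and every $b\ge1$,
\[
\theta=\max_{U\subseteq V}\ \sum_{C}\left\lceil |C|/b\right\rceil ,
\]
where $C$ ranges over the vertex sets of the components of $G[U]$. A batching with $\theta$ batches can be found in polynomial time.
\end{theorem}

\begin{proof}
No batch meets two components of $G[U]$, so $\theta$ is at least the right-hand side. For the converse we ignore the heights of the frames. Root $T$, and call the node of a subtree closest to the root its \emph{top}. Insert the jobs in order of nonincreasing depth of their tops, maintaining a set of open frames and an assignment of the inserted jobs.

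To insert $j$, start with $X=\{j\}$. Repeatedly reach an open frame that accepts a job of $X$, and add its jobs to $X$. If a frame with fewer than $b$ jobs is reached, move jobs along the alternating path leading to it, which makes room for $j$. Otherwise, open a new frame $r$ at the top of $T_j$ and put $j$ in it. In that case record $X_r=X$ and $D_r=\bigcup_{i\in X}T_i$.

The graph $G[X_r]$ is connected, so $D_r$ is a subtree. By the order of insertion, its top is the node of $r$. The reached frames are exactly the earlier frames lying in $D_r$, and all of them are full. Hence
\begin{equation}\label{eq:count}
\lceil |X_r|/b\rceil=\text{the number of frames in $D_r$ opened no later than $r$.}
\end{equation}

Now scan the frames from the last to the first. Select $r$ unless its node lies in $D_{r'}$ for an already selected $r'$. We claim that the selected subtrees are disjoint. Suppose that $r$ was opened before $r'$, that both are selected, and that $D_r$ and $D_{r'}$ share a node $y$. Both tops are ancestors of $y$, and the top of $D_r$ is at least as deep as that of $D_{r'}$. So the top of $D_r$ lies in $D_{r'}$, contrary to the selection of $r$.

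The selected sets $X_r$ are therefore the components of the subgraph induced by their union. Every frame is counted in \eqref{eq:count} for some selected $r$. Thus the number of frames is at most the right-hand side of the formula.
\end{proof}

For $b=2$ this is the Tutte--Berge formula. Algorithm~\ref{alg:greedy} summarizes the construction.

\begin{algo}\label{alg:greedy}
\emph{Input:} a chordal graph $G$ and a capacity $b$. \emph{Result:} a batching with $\theta$ batches.
\begin{enumerate}
\item Compute and root the tree $T$. Sort the jobs by nonincreasing depth of their tops.
\item Insert each job along an alternating path. If there is none, open a frame at the top of its subtree.
\end{enumerate}
\end{algo}

The algorithm makes $n$ searches for an alternating path. On chordal graphs it solves $Bm,max\,|\,G,b,p_j=p,s\,|\,C_{max}$, whose optimum is $\lceil\theta/m\rceil(p+s)-s$. It also solves $B1,sum\,|\,G,b,s\,|\,C_{max}$ for arbitrary processing times, the optimum being $\sum_jp_j+(\theta-1)s$.

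\subsection{Case of different processing times}

The next two theorems limit what an approximation algorithm can achieve. A \emph{split graph} is a graph whose vertices can be partitioned into a clique and a stable set. Split graphs are chordal.

\begin{theorem}\label{thm:split}
For every fixed $m$, the problem $Bm,max\,|\,G,b=4,p_j\in\{3,4\},s=0\,|\,C_{max}$ has no PTAS on split graphs unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Minimum vertex cover in cubic graphs has no PTAS unless $\mathrm P=\mathrm{NP}$ \cite{AK}. Let $H$ be cubic, with $N$ vertices and vertex cover number $\tau\ge N/2$. Make each vertex a job of length $3$ and each edge a job of length $4$. The edges are pairwise compatible, the vertices are pairwise incompatible, and a vertex is compatible with its three edges.

Assigning each edge to an endpoint in a minimum vertex cover gives a batching of cost at most $3N+\tau$. Conversely, consider a batching of cost $3N+t$. Take every vertex that shares its batch with an edge, and one endpoint of every edge in a batch without a vertex. A batch of the latter kind costs $4$ and has at most four edges, so we obtain a vertex cover of size at most $t$. Hence $\OPT=3N+\tau\le7\tau$.

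Apply this construction to the disjoint union of $m$ copies of $H$. The optimal makespan is $3N+\tau$. A $(1+\varepsilon)$-approximate schedule yields, in one of the copies, a vertex cover of size at most $(1+7\varepsilon)\tau$.
\end{proof}

\begin{theorem}\label{thm:eptas}
Fix $m$. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm approximates $Bm,max\,|\,G,b,s=0\,|\,C_{max}$ on interval graphs within $1+\varepsilon$ in time $f(\varepsilon)|I|^{O(1)}$, where $f$ is computable and $|I|$ is the input length.
\end{theorem}

\begin{proof}
We start from a selection problem. Given nonempty lists $A_1,\dots,A_k$ of vectors in $\{0,\dots,N\}^d$, with $N$ in unary, choose one vector from each list so that every coordinate of the sum is at most $N$.

This problem is W[1]-hard with parameter $k+d$, by the usual encoding of Multicolored Clique \cite{FHRV}. Number the vertices $1,\dots,N$, and use two coordinates for each ordered pair $(a,a')$ of distinct colors. The list of color $a$ has a vector for each vertex $u$ of that color, with entries $(u,N-u)$ at every pair $(a,a')$. The list of $\{a,a'\}$ has a vector for each edge $uu'$ with colors $a,a'$, with entries $(N-u,u)$ at $(a,a')$ and $(N-u',u')$ at $(a',a)$. All other entries are zero. The bounds hold exactly when the chosen edges join the chosen vertices.

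\emph{Construction.} Let $v^i(y)$ be the $y$-th vector of $A_i$. Put $v^i_{d+1}(y)=0$ and $\delta_{ic}(y)=v^i_c(y)-v^i_{c+1}(y)$ for $1\le c\le d$. Each list gets its own stretch of the line. From left to right, stretch $i$ contains points $\lambda_{i1},\dots,\lambda_{id}$, then \emph{positions} $1,\dots,|A_i|$, then points $\rho_{id},\dots,\rho_{i1}$. There are three kinds of jobs.
\begin{itemize}
\item \emph{Anchors.} Each of $\lambda_{ic}$ and $\rho_{ic}$ carries a one-point job with processing time $c+1$. A \emph{middle anchor}, with processing time $1$, runs from position $1$ to position $|A_i|$.
\item \emph{$c$-links,} with processing time $1$. For $y<|A_i|$, let $\Delta=\delta_{ic}(y+1)-\delta_{ic}(y)$. If $\Delta>0$, add $\Delta$ intervals from $\lambda_{ic}$ to position $y$. If $\Delta<0$, add $|\Delta|$ intervals from position $y+1$ to $\rho_{ic}$. The number of $c$-links of stretch $i$ that miss position $y$ is then $\delta_{ic}(y)+\kappa_{ic}$, for an integer $\kappa_{ic}$ independent of $y$.
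\item \emph{$c$-fillers,} which cover the whole line and have processing time $c+1$. Their number is $2k(b-1)-\sum_i\kappa_{ic}$ for $c<d$, and $2k(b-1)-\sum_i\kappa_{id}-N$ for $c=d$.
\end{itemize}
Choose $b$, polynomially bounded, so that it exceeds the number of links and the numbers of fillers are nonnegative.

\emph{Correctness.} The anchors are pairwise incompatible, and their processing times sum to $H=k(1+d(d+3))$. A batching therefore costs at least $H$. Equality holds exactly when every batch contains an anchor as a longest job.

In a batching of cost $H$, the batch of the $i$-th middle anchor has a common position $y_i$. A $c$-link of stretch $i$ that misses $y_i$ must join an anchor of processing time at least $c+1$, and so must a $c$-filler. These anchors have room for $2k(b-1)(d-c+1)$ further jobs. The $c'$-fillers and the $c'$-links that miss their position $y_i$, taken over all $c'\ge c$, number
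\[
2k(b-1)(d-c+1)-N+\sum_iv^i_c(y_i).
\]
Hence $\sum_iv_c^i(y_i)\le N$ for every $c$.

Conversely, suppose that $y_1,\dots,y_k$ satisfy these inequalities. Put each link of stretch $i$ with the middle anchor if it contains $y_i$, and otherwise with the anchor at its outer end. No batch overflows, by the choice of $b$. Then insert the fillers in order of nonincreasing processing time. By the same count there is always room with an anchor that is long enough. The resulting cost is $H$.

Finally, take $m$ disjoint copies of the instance. The optimal makespan equals the optimal cost of one copy. All loads are integers, so the accuracy $\varepsilon=1/(2H)$ suffices to solve the selection problem.
\end{proof}

\section{Mathematical programming model}

Until Section~5.3, the goal is a batching of small total cost in a chordal graph. Fix $\eta\in(0,1/2]$ with $1/\eta$ an integer, and put
\[
W=2^{1/\eta}/\eta,\qquad K=W/\eta,\qquad L=KW/\eta .
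\]

\subsection{Reduction to bounded weights}

\begin{lemma}\label{lem:weights}
A $\rho$-approximation of the total cost for weights in $\{1,\dots,W\}$ gives a $(1+2\eta)(1+\eta)\rho$-approximation for arbitrary weights. It is called at most $n/\eta$ times, on induced subgraphs.
\end{lemma}

\begin{proof}
Let $r=1/\eta$. For each $a\in\{0,\dots,r-1\}$, partition the jobs into the classes
\[
V_{a,i}=\{j:\ 2^{a+(i-1)r}<w_j\le2^{a+ir}\},\qquad i\in\mathbb Z .
\]
Cut an optimal batch of cost $h$ along these classes. One piece costs $h$. Every other piece costs at most the upper end of its class, which is a power of two smaller than $h$. These powers sum to less than $2h$, and each is an upper end for exactly one $a$. Averaging over $a$ shows that $\sum_i\OPT(V_{a,i})\le(1+2\eta)\OPT$ for some $a$.

In each nonempty class, scale the weights into $(r,r2^r]$ and round them up to integers. This loses a factor of at most $1+\eta$. Solve the classes separately, and keep the best $a$.
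\end{proof}

From now until Section~5.3, all weights and heights lie in $\{1,\dots,W\}$. In particular, $\theta\le\OPT$.

\subsection{Local and global jobs}

\begin{lemma}\label{lem:sep}
One can find in polynomial time a set $Z$ of at most $\theta/K$ nodes such that $\theta(\{j:T_j\subseteq D\})<K$ for every component $D$ of $T-Z$.
\end{lemma}

\begin{proof}
Root $T$. Call a node $z$ of the current tree \emph{heavy} if the jobs lying entirely in the current subtree rooted at $z$ need at least $K$ batches. Theorem~\ref{thm:minmax} lets us test this. While a heavy node exists, add a deepest one to $Z$ and delete its subtree.

The deleted subtrees are disjoint, so no batch contains jobs lying entirely in two different ones. Hence $K|Z|\le\theta$. A component of $T-Z$ is either the final remainder or the subtree of a child of some $z$ at the time $z$ was chosen. In both cases its root was not heavy.
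\end{proof}

The components of $T-Z$ are the \emph{cells}. A job is \emph{global} if its subtree meets $Z$. Otherwise it is \emph{local} to the cell that contains its subtree.

\begin{lemma}\label{lem:penalty}
Any set $U$ of global jobs can be batched in polynomial time at cost at most $w(U)/b+\eta\OPT$.
\end{lemma}

\begin{proof}
Send each job to a node of $Z$ in its subtree. At each node, sort the jobs by nonincreasing weight and take them $b$ at a time. The first batch costs at most $W$, and each later batch costs at most the average weight in the preceding one. The total is at most $w(U)/b+W|Z|$, and $W|Z|\le\eta\theta$.
\end{proof}

We may therefore leave out a global job $j$ at the price $w_j/b$. A \emph{partial solution} is a multiset $F$ of frames together with a set $S$ that is held by $F$ and contains all local jobs. Its \emph{value} is $\hgt(F)+w(V\setminus S)/b$.

\begin{lemma}\label{lem:reference}
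Some partial solution of value at most $(1+\eta)\OPT$ has no frame in $Z$ and at most $L$ frames in each cell.
\end{lemma}

\begin{proof}
Give a frame to each batch of an optimal batching. Call a cell \emph{crowded} if it contains more than $L$ frames. Delete the batches whose frames lie in $Z$ or in a crowded cell. The total price $w_j/b$ of their jobs is at most their total cost.

The only local jobs deleted are those of the crowded cells. In each crowded cell, restore them with fewer than $K\le L$ frames, using Lemma~\ref{lem:sep}. This costs at most $KW=\eta L$, which is at most $\eta$ times the cost of the batches deleted from that cell.
\end{proof}

\subsection{Linear model}

The model depends on three choices: disjoint sets of nodes $R_1,R_2,\dots$, called \emph{regions}, such that each cell lies in one of them; an integer $M$; and a set of \emph{excluded} global jobs.

A \emph{pattern} for $R_i$ is a pair $P=(F,S)$. Here $F$ is a multiset of at most $M$ frames in $R_i$, and $S$ is a set of nonexcluded jobs that is held by $F$ and contains all jobs local to the cells of $R_i$. We write $j\in P$ for $j\in S$. The \emph{excess} of $P$ is $g(P)=\hgt(F)-w(S)/b$. With one variable $y_{iP}$ for each region $R_i$ and each of its patterns, the model is
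\[
\begin{array}{lll}
\text{minimize}& \displaystyle w(V)/b+\sum_{i,P}g(P)\,y_{iP}\\[2mm]
\text{subject to}&\displaystyle\sum_Py_{iP}=1&\text{for each region $R_i$},\\[2mm]
&\displaystyle x_j:=\sum_i\sum_{P\ni j}y_{iP}\le1&\text{for each job $j$},\\[2mm]
&y\ge0 .
\end{array}
\]
Denote its optimum by $\mathrm{LP}$. An integral solution is a partial solution, and the objective is its value. In both of our applications the model is feasible, by Lemma~\ref{lem:reference}.

\begin{lemma}\label{lem:solve}
If the model is feasible, an optimal solution with polynomially many nonzero entries can be computed in time $(nW+1)^M(nW)^{O(1)}$. It can also be computed in time $f(M,b)(nW)^{O(1)}$, for a computable function $f$.
\end{lemma}

\begin{proof}
The dual has polynomially many variables. By the ellipsoid method \cite{GLS}, it suffices to separate over the dual polynomially many times. Separation amounts to finding, for given rational prices $\pi_j$ and each region, a pattern that minimizes $\hgt(F)+\sum_{j\in S}\pi_j$.

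For the first bound, try all of the at most $(nW+1)^M$ multisets $F$. For each, the best $S$ is found by weighted bipartite matching.

For the second bound, note that $|S|\le Mb$. Lower the prices of the region's local jobs so much that a cheapest pair $(F,S)$ contains all of them automatically. Color coding \cite{AYZ} provides $2^{O(Mb)}\log n$ colorings of the jobs with $Mb$ colors, such that every set of at most $Mb$ jobs receives distinct colors in one of them. For each coloring and each set of at most $b$ colors, try all frames in the region and take the cheapest accepted nonexcluded job of each color. Then try all families of at most $M$ disjoint sets of colors.
\end{proof}

\section{Approximation algorithms for the problem $Bm,max\,|\,G,b,s\,|\,C_{max}$}

\subsection{Total cost on chordal graphs}

\begin{theorem}\label{thm:chordal}
For fixed $\eta$, a chordal graph with weights in $\{1,\dots,W\}$ can be batched in polynomial time at cost at most $(1+1/e+2\eta)\OPT$.
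\end{theorem}

\begin{proof}
Take the cells as regions, put $M=L$, and exclude no job. By Lemma~\ref{lem:reference}, $\mathrm{LP}\le(1+\eta)\OPT$. Let $y$ be an optimal solution. Choose one pattern in each region independently, with the probabilities $y_{iP}$. If a job occurs in several chosen patterns, keep one occurrence. This gives a partial solution.

Let $x_{ij}=\sum_{P\ni j}y_{iP}$. Since $0\le x_j\le1$, convexity shows that job $j$ is left out with probability
\[
\prod_i(1-x_{ij})\le e^{-x_j}\le1-x_j+x_j/e .
\]
The expected total height plus $\sum_j(1-x_j)w_j/b$ equals $\mathrm{LP}$. By \eqref{eq:lb}, the expected value is thus at most $\mathrm{LP}+\OPT/e$.

The product formula also gives the conditional expectations. We can therefore fix the patterns one by one without increasing the expected value. Lemma~\ref{lem:penalty} completes the batching and adds at most $\eta\OPT$ to this value.
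\end{proof}

\subsection{Total cost on interval graphs}

\begin{theorem}\label{thm:interval}
For fixed $\eta$, an interval graph with weights in $\{1,\dots,W\}$ can be batched in polynomial time at cost at most $(1+4\eta)\OPT$.
\end{theorem}

\begin{proof}
Now $T$ is a path. Let $z_1,\dots,z_q$ be the nodes of $Z$ from left to right, so that $q\le\theta/K$. The \emph{span} of job $j$ is $|T_j\cap Z|$. Put $k=10W^4/\eta^2$.

\medskip\noindent\textbf{Step 1: short and long jobs.}
For $\ell=1,k^3,k^6,\dots,k^{3(k-1)}$, the $k$ ranges $(\ell,k^3\ell]$ are disjoint. Choose $\ell$ so that at most $n/k$ jobs have their span in its range, and exclude these jobs. A job is \emph{short} if its span is at most $\ell$, and \emph{long} if its span exceeds $k^3\ell$.

For a residue $a$ modulo $k\ell$, call $z_t$ a \emph{cut} if $t\equiv a$. A short job contains a cut for at most $\ell$ residues. Choose $a$ so that at most $n/k$ short jobs contain a cut, and exclude these jobs too. All excluded jobs are global. By \eqref{eq:lb}, their total price $w_j/b$ is at most $2nW/(kb)\le2W\theta/k\le\eta\OPT$.

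Break the path just after each cut, and take the pieces as regions. Each region contains at most $k\ell$ nodes of $Z$ and at most $k\ell$ cells. Put $M=k\ell L\le k^{3k}L$. Removing the excluded jobs from the partial solution of Lemma~\ref{lem:reference} gives an integral solution of the model. Hence
\begin{equation}\label{eq:lp}
\mathrm{LP}\le(1+2\eta)\OPT .
\end{equation}
Let $y$ be an optimal solution. A nonexcluded short job lies inside one region, so it occurs only in the patterns of that region.

\medskip\noindent\textbf{Step 2: choice of the patterns.}
Group the regions, from left to right, into \emph{blocks} of $k$ regions. The last block may have fewer. Let $n_h(P)$ be the number of long jobs of weight $h$ in a pattern $P$, so that $0\le n_h(P)\le Mb$. For a block $\Gamma$, put
\[
a_{\Gamma h}=\sum_{R_i\subseteq\Gamma}\sum_Pn_h(P)\,y_{iP}\ \le\ kMb .
\]
Consider the following linear program for $\Gamma$, whose variables $y'_{iP}\ge0$ are indexed by the support of $y$ in $\Gamma$. Minimize $\sum g(P)y'_{iP}$ subject to
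\[
\sum_Py'_{iP}=1\quad(R_i\subseteq\Gamma),\qquad
\sum_{i,P}n_h(P)\,y'_{iP}=a_{\Gamma h}\quad(h=1,\dots,W).
\]
The restriction of $y$ is feasible. In a basic optimal solution, the number of positive variables is at most $W$ plus the number of regions of $\Gamma$. So all but at most $W$ of these regions use a single pattern.

In each region, let $P_i$ be a pattern of least excess among those with $y'_{iP}>0$. Put $c_{\Gamma h}=\sum_{R_i\subseteq\Gamma}n_h(P_i)$. Doing this in every block, we obtain
\begin{equation}\label{eq:round}
w(V)/b+\sum_ig(P_i)\le\mathrm{LP},\qquad |c_{\Gamma h}-a_{\Gamma h}|\le WMb\quad\text{for all $\Gamma$ and $h$}.
\end{equation}
The chosen patterns share no short job. If there are no long jobs, they form a partial solution of value at most $\mathrm{LP}$, and \eqref{eq:lp} and Lemma~\ref{lem:penalty} finish the proof. Assume from now on that a long job exists, so that $q>k^3\ell$.

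Let $\gamma$ be the number of blocks. Every block contains at most $k^2\ell$ nodes of $Z$, with equality except possibly for the first and the last block. Therefore
\begin{equation}\label{eq:gamma}
\gamma\le\frac{q}{k^2\ell}+2\le\frac{2q}{k^2\ell},\qquad\text{and so}\qquad
\gamma M\le\frac{2qL}{k}\le\frac{2W\theta}{\eta k}.
\end{equation}
Moreover, a long job meets at least $k+1$ blocks, so it contains at least $k-1$ consecutive blocks entirely.

\medskip\noindent\textbf{Step 3: reassignment of the long jobs.}
In each chosen pattern, fix an assignment of its jobs to its frames, and then remove the long jobs. Each removed job of weight $h$ leaves an \emph{$h$-place} in its frame. Block $\Gamma$ has $c_{\Gamma h}$ such places. A long job of weight $h$ can take any $h$-place in a block that it contains entirely. For each $h$, compute a maximum matching between the long jobs of weight $h$ and the $h$-places, using only these pairs.

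We claim that at most $(W+4)\gamma Mb$ of the $h$-places remain empty. Let $Y$ be any set of blocks. Divide the long jobs of weight $h$ into the set $N(Y)$ of those that contain a block of $Y$ and the set $X$ of the others.

The blocks contained in jobs of $X$ lie outside $Y$. They form maximal runs of at least $k-1$ consecutive blocks, so there are at most $\gamma/(k-1)$ runs. If a job of $X$ meets a block of $Y$, that block is adjacent to one of the runs. Hence the jobs of $X$ meet at most $2\gamma/(k-1)$ blocks of $Y$.

A job contributes to $a_{\Gamma h}$ only if it meets $\Gamma$. The jobs of $X$ therefore contribute at most $2\gamma kMb/(k-1)\le4\gamma Mb$ to $\sum_{\Gamma\in Y}a_{\Gamma h}$. Each job of $N(Y)$ contributes at most $x_j\le1$. Together with \eqref{eq:round}, this gives
\[
|N(Y)|\ \ge\ \sum_{\Gamma\in Y}a_{\Gamma h}-4\gamma Mb\ \ge\ \sum_{\Gamma\in Y}c_{\Gamma h}-(W+4)\gamma Mb .
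\]
Given a set of $h$-places, apply this inequality to the set $Y$ of blocks in which they lie. The deficiency form of Hall's theorem now proves the claim.

\medskip\noindent\textbf{Step 4: the cost.}
After the reassignment no job occurs twice, and all local jobs are present. We thus have a partial solution. Its value is $w(V)/b+\sum_ig(P_i)$, plus $h/b$ for each empty $h$-place. By \eqref{eq:round}, the claim and \eqref{eq:gamma}, the value is at most
\[
\mathrm{LP}+W^2(W+4)\gamma M\ \le\ \mathrm{LP}+5W^3\cdot\frac{2W\theta}{\eta k}\ =\ \mathrm{LP}+\eta\theta .
\]
By \eqref{eq:lp} and Lemma~\ref{lem:penalty}, the completed batching costs at most $(1+4\eta)\OPT$.
\end{proof}

Algorithm~\ref{alg:interval} collects the steps.

\begin{algo}\label{alg:interval}
\emph{Input:} an interval graph, weights in $\{1,\dots,W\}$, and $b$. \emph{Result:} a batching of cost at most $(1+4\eta)\OPT$.
\begin{enumerate}
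\item Compute $Z$ with the help of Algorithm~\ref{alg:greedy}.
\item Choose the scale $\ell$ and the cuts, and solve the linear model.
\item In each block, compute a basic optimal solution $y'$ and select one pattern per region.
\item Reassign the long jobs by maximum matchings.
\item Batch the remaining jobs at the nodes of $Z$.
\end{enumerate}
\end{algo}

Since $M$ is bounded by a function of $\eta$, Lemma~\ref{lem:solve} shows that the running time is polynomial for fixed $\eta$. Apart from solving the linear model, all steps take time $f(\eta)\,n^{O(1)}$.

\subsection{Case of one or several machines}

We return to arbitrary weights and to the makespan.

\begin{theorem}\label{thm:main}
Fix $m\ge1$ and $\varepsilon>0$. The problem $Bm,max\,|\,G,b,s\,|\,C_{max}$, with $b$ part of the input, can be approximated deterministically in polynomial time
\begin{enumerate}
\item[(a)] within $1+\varepsilon$ if $G$ is an interval graph;
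\item[(b)] within $1+1/e+\varepsilon$ if $G$ is chordal.
\end{enumerate}
Both ratios can also be obtained in time $f(m,b,\varepsilon)|I|^{O(1)}$, for a computable function $f$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weights} and Theorems~\ref{thm:chordal} and~\ref{thm:interval}, we can approximate $\OPT(U)$ within a factor $\rho$ for every $U\subseteq V$. As $\eta\to0$, this factor tends to $1$ in case (a) and to $1+1/e$ in case (b). We may assume that $1\le\rho\le2$. Fix an integer $N$ with $e^{m/\eta}\le N\le3^{m/\eta}$.

Try every threshold $\tau\in\{0\}\cup\{w_j:j\in V\}$. Also try every multiset of at most $N$ frames, with heights among the weights, that holds the jobs of weight greater than $\tau$, and every assignment of these frames to machines. Put the resulting batches on their machines. Batch the set $U=\{j:w_j\le\tau\}$ with the $\rho$-approximation, and add its batches one at a time to a least loaded machine. Return the best schedule found.

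Consider an optimal schedule, with makespan $C^*$ and largest load $\Lambda=C^*+s$. If $s\ge\eta\Lambda$, it has at most $m/\eta\le N$ batches, and the trials with $\tau=0$ find an optimal schedule. Assume therefore that $s<\eta\Lambda$, so that $\Lambda<C^*/(1-\eta)$.

Let $h_1\ge h_2\ge\cdots$ be the costs of its batches, followed by zeros. Their sum is at most $m\Lambda$. Some $t\le N$ satisfies $th_t\le\eta\Lambda$, since otherwise
\[
\sum_{t\le N}h_t>\eta\Lambda\sum_{t\le N}\frac1t>m\Lambda .
\]
The jobs heavier than $\tau=h_t$ lie in the first $t-1$ batches. Consider the trial with this threshold and with the frames and machines of those batches. Its initial loads are at most $\Lambda$. Restricting the optimal batches to $U$ shows that
\[
\OPT(U)\le(t-1)\tau+\sum_{i\ge t}h_i\le\eta\Lambda+\sum_{i\ge t}h_i .
\]
The total load in this trial is therefore at most $\rho(m+\eta)\Lambda$. Each added batch costs at most $\tau\le\eta\Lambda$ and goes to a machine whose load is at most the final average. So every load is at most $\rho(1+\eta)\Lambda+\eta\Lambda\le(\rho+3\eta)\Lambda$. The makespan is at most $(\rho+3\eta)C^*/(1-\eta)$, and (a) and (b) follow for $\eta$ small enough.

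For the last assertion, use the second bound of Lemma~\ref{lem:solve}. In the trials above, only thresholds exceeded by at most $Nb$ jobs matter. For each of them, enumerate directly the batchings of those jobs and their assignments to machines, instead of the frames.
\end{proof}

\section{Conclusion}

For a fixed number of machines and arbitrary capacity, the $max$ problem has a PTAS on interval graphs. Under the standard complexity assumptions, this PTAS can be neither made efficient nor extended to split graphs. On chordal graphs, identical processing times can be handled exactly, two processing times already rule out a PTAS, and the ratio $1+1/e+\varepsilon$ is attainable for arbitrary processing times.

We do not claim that $1+1/e$ is optimal, and the best ratios for split and chordal graphs remain to be determined. The degree of the polynomial in our scheme is doubly exponential in $1/\varepsilon$, so the result is a theoretical one and we report no experiments. It would be useful to know whether a degree polynomial in $1/\varepsilon$ is possible.

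\end{document}
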